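# A Work-Efficient Parallel Solver for Ill-Conditioned Toeplitz and Toeplitz-Like Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $T$ be an $n\times n$ Toeplitz or Toeplitz-like matrix of fixed displacement rank, scaled so that $\|T\|\le1$, and let a bound $\|T^{-1}\|\le\kappa$ be given. We solve $Tx=b$ to relative error $\varepsilon$ in exact arithmetic, without branching, rounding or randomization. If $\kappa/\varepsilon$ is polynomial in $n$, the algorithm uses $O(n\log n)$ operations and, simultaneously, parallel time $O(\log n\log\log n)$. In general, for $p=\lceil\log(n\kappa/\varepsilon)\rceil$ and any integer $1\le r\le p$, it uses $O(n\log n+nr\log^3p)$ operations and parallel time $O(\log n\log p+(p/r)\log^6p)$. This gives subquadratic work with polylogarithmic time whenever $p\le n^{1-\delta}$ for a fixed $\delta>0$. The bounds remove the power of $\kappa$ from the cost of the solver of [1].

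**Keywords**—Toeplitz-like systems, Cauchy-like matrices, Condition number, Parallel algorithms, Work–depth tradeoff.

## 1. INTRODUCTION

We give an algorithm for ill-conditioned Toeplitz-like linear systems that needs both few arithmetic operations and few parallel steps. The matrix may be unsymmetric or indefinite, and its leading submatrices may be singular. We call the number of operations the *size* of a computation and the number of parallel steps its *depth*. For a system of $n$ equations with condition number at most $\kappa$ and a relative error tolerance $\varepsilon$, we put $p=\lceil\log(n\kappa/\varepsilon)\rceil$.

Pan, Zheng, Dias and Huang [1], extending [2] with the inversion formulae of [3], accelerated the conjugate gradient (CG) method by shifting and factoring $T^HT$. At a fixed accuracy, their basic solver uses order of $\kappa^{1/2}$ fast Fourier transforms (FFTs). Recursion lowers this to $\kappa^{1/4}$, and to $\kappa^{1/6}$ for Toeplitz matrices. The CG steps follow one another, so a power of $\kappa$ multiplies both the size $n\log n$ and the depth $\log n$ of the FFT.

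Better bounds come from four other approaches.

- Divide-and-conquer solvers have size $O(n\log^2n)$ for every $\kappa$, but depth at least of order $n$ [4,5]. See [6] for a recent treatment of the sequential cost.
- Newton's iteration over power series has depth $O(\log^2n)$, but size at least of order $n^2$ [7].
- Numerical Newton iteration with continuation uses roughly $\log\kappa$ successive rounds of FFTs [8,9]. For $\kappa$ a power of $n$, this gives size about $n\log^2n$ and depth about $\log^2n$.
- Rank-structured solvers compress the off-diagonal blocks of a Fourier transform of $T$ [11–14]. At a fixed compression tolerance their cost can be that of a few FFTs [11]. For error $\varepsilon$ in the solution, the proved rank bound is $O(p\log n)$, and the solvers cost $n$ times the square of the rank [14]. Their tree structure permits polylogarithmic depth, at size $np^{O(1)}$.

For integer inputs, nearly linear size and depth about $\log^2n$ are also possible if rounding or modular reduction of long numbers counts as one operation [9,10]. We do not use such operations. The circuits of [15] have very small depth, but concern Sylvester and Bézout matrices, and their size is only shown to be polynomial.

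For a fixed displacement rank and every integer $r$ between $1$ and $p$, we obtain

$$\text{size }\ O(n\log n+nr\log^3p),\qquad \text{depth }\ O\Big(\log n\log p+\frac pr\log^6p\Big). \tag{1}$$

If $\kappa/\varepsilon=n^{O(1)}$, this gives size $O(n\log n)$ together with depth $O(\log n\log\log n)$. The depth is then within a factor $O(\log\log n)$ of the lower bound. For larger $\kappa$, the product of size and depth is $np$ up to logarithmic factors, whereas the four approaches above give at best $\min(n^2,np^2)$. We know of no earlier algorithm with either property in this model. As in [1], we count exact arithmetic operations. We make no claim about rounding errors, and our constants are large.

Like [1], we start with a shift, but we use it to make all principal submatrices safely invertible. We borrow the transformation to Cauchy-like form [16], the compression by rational functions [14] with geometrically spaced poles [17], and the recursive use of the Woodbury formula [18]. The main step is to keep the small matrix in that formula Cauchy-like. (Reduced models with such structure are familiar in rational interpolation [19].) This matrix has order only $O(p\log^2p)$, so the exact methods of [4,5,7] can be applied to it rather than to a matrix of order $n$. Once the blocks are large, we merge about $p$ of them at a time by Csanky's algorithm [20].

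Section 2 collects the facts on structured matrices that we need. In Section 3, we construct the shifted matrix and split it. Section 4 contains the solver and the proof of (1). In Section 5, we choose $r$, compare the costs, and treat very small $\varepsilon$.

## 2. SOME PROPERTIES OF TOEPLITZ-LIKE AND CAUCHY-LIKE MATRICES

Our computations are circuits with binary gates $+,-,\times,\div$ on real numbers. Complex numbers are stored as pairs. The constants are rational numbers, roots of unity and $n^{-1/2}$. On admissible inputs no division by zero will occur.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $D_u=\operatorname{diag}(u)$. Indices start from $0$, and $\log$ means $\max(1,\log_2)$.

**DEFINITION 2.1.** *Let $Z_\phi e_j=e_{j+1}$ for $j<n-1$ and $Z_\phi e_{n-1}=\phi e_0$. A generator of length $l$ of an $n\times n$ matrix $T$ is a pair $G,H\in\mathbb C^{n\times l}$ with*
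$$Z_1T-TZ_{-1}=GH^\top.$$
*The matrix is Toeplitz-like if $l$ is bounded by a constant.*

A Toeplitz matrix has $l=2$. The operator $F(T)=T-Z_1TZ_1^\top$ of [1] defines the same class, because
$$Z_1T-TZ_{-1}=-F(T)Z_1+2Te_0e_{n-1}^\top .$$
The constants in our bounds may depend on $l$. A generator is called *short* if its length is bounded in terms of $l$.

**DEFINITION 2.2.** *Let $u,v$ be vectors with $u_j\ne v_k$ for all $j,k$. A matrix $M$ is Cauchy-like with nodes $(u,v)$ and generator $(G,H)$ if $D_uM-MD_v=GH^\top$, that is, if*
$$M_{jk}=\frac{(GH^\top)_{jk}}{u_j-v_k}.$$
*We write $C(u,v)=[1/(u_j-v_k)]$ for the Cauchy matrix.*

A square Cauchy matrix with pairwise distinct nodes is nonsingular.

**LEMMA 2.1.** *(Compare [16,21].) Let $M$ have nodes $(u,v)$ and generator $(G,H)$.*

*(a) A submatrix of $M$ has the corresponding rows of $G$ and $H$ as a generator. The matrix $M^H$ has nodes $(\bar v,\bar u)$ and generator $(-\bar H,\bar G)$.*

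*(b) If $M'$ has nodes $(v,v')$ and generator $(G',H')$, and $u_j\ne v'_k$ for all $j,k$, then $MM'$ has nodes $(u,v')$ and generator $([G,\,MG'],\,[M'^\top H,\,H'])$.*

*(c) If $M$ is nonsingular, then $M^{-1}$ has nodes $(v,u)$ and generator $(-M^{-1}G,\,M^{-\top}H)$.*

*(d) If $M$ and its leading block $M_{11}$ are nonsingular, then $M_{22}-M_{21}M_{11}^{-1}M_{12}$ has generator*
$$\big(G_2-M_{21}M_{11}^{-1}G_1,\ \ H_2-(M_{11}^{-1}M_{12})^\top H_1\big).$$

**PROOF.** Parts (a)–(c) follow by substitution into the defining equation. For (d), restrict (c) to the trailing block of $M^{-1}$, which is the inverse of the Schur complement, and apply (c) again. ∎

**LEMMA 2.2.** *[22,23] Let $u,v$ have $N$ entries in total. The matrices $C(u,v)$ and $[1/(u_j-v_k)^2]$ can be multiplied by a vector, on either side, in size $O(N\log^2N)$ and depth $O(\log^2N)$. The same holds for any matrix with nodes $(u,v)$ given by a short generator.*

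**PROOF.** For a vector $y$, sum the fractions $y_k/(z-v_k)$ along a binary tree. Evaluate the resulting rational function, or its derivative, at the points $u_j$ by fast multipoint evaluation. The reciprocals needed in the remainder tree are all computed concurrently, so the depth is $O(\log^2N)$. A matrix with a short generator is a sum of $O(1)$ matrices $D_gC(u,v)D_h$. ∎

The next lemma combines the recursion of [4,5] with the parametrized Newton iteration of [7], in a Cauchy-like form (compare [21,24]). These ideas are known. We give a proof because we need a version without branching.

**LEMMA 2.3.** *Let $M$ be a nonsingular Cauchy-like matrix of order $w$, given by a short generator. Suppose that its nodes do not depend on the input and that each node value occurs $O(1)$ times. For every integer $r\ge1$, the matrix $M^{-1}$ can be multiplied exactly by $O(1)$ vectors, on either side, in size $O(wr\log^3w)$ and depth $O(\lceil w/r\rceil\log^3w)$.*

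**PROOF.** *Symmetrization.* Let $(u,v)$ be the nodes of $M$. Choose distinct positive integers $\xi_0,\dots,\xi_{w-1}$ exceeding all $|u_j|$ and $|v_j|$. Partition the row indices into $O(1)$ groups, within each of which the $u_j$ are distinct. Put $L_{jk}=1/(\xi_j-u_k)$ if $j,k$ lie in the same group, and $L_{jk}=0$ otherwise. Then $L$ is nonsingular, with nodes $(\xi,u)$ and a short generator. Construct $R$ with nodes $(v,\mathrm i\xi)$ in the same way.

By Lemma 2.1, the matrix $A=(LMR)^H(LMR)$ has nodes $(-\mathrm i\xi,\mathrm i\xi)$ and a short generator, computable by Lemma 2.2. It is Hermitian positive definite, and
$$M^{-1}=RA^{-1}(LMR)^HL.$$
It remains to find the generator of $A^{-1}$ described in Lemma 2.1(c).

*Recursion.* If the order of $A$ exceeds $r$, halve the index set. Treat the leading block first and then its Schur complement. Both are positive definite, and by Lemma 2.1(d) the generator length does not grow. Forming the generator of the Schur complement, and afterwards applying $A^{-1}$ through its block triangular factorization, takes $O(1)$ products from Lemma 2.2. The recursion tree has $O(\lceil w/r\rceil)$ vertices. Its internal vertices cost size $O(w\log^3w)$ in total and depth $O(\log^2w)$ each.

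*Blocks of order $s\le r$.* Let $A$ now denote such a block, with nodes $(u,v)$ and generator $(G,H)$. Put $\Omega=C(u,v)$ and $B(z)=(1-z)\Omega+zA$. This matrix has generator $G_z=[(1-z)\mathbf 1,\,zG]$, $H_z=[\mathbf 1,\,H]$, where $\mathbf 1$ is the vector of ones.

We compute the power series $P=B^{-1}G_z$ and $Q^\top=H_z^\top B^{-1}$ modulo $z^{s+1}$. Their constant terms follow from the explicit product formula for $\Omega^{-1}$, in size $O(s^2)$ and depth $O(\log s)$. Suppose that $P,Q$ are correct modulo $z^k$. Then the matrix $Y$ with nodes $(v,u)$ and generator $(-P,Q)$ equals $B^{-1}$ modulo $z^k$. The updates
$$P\leftarrow P+Y(G_z-BP),\qquad Q^\top\leftarrow Q^\top+(H_z^\top-Q^\top B)Y \tag{2}$$
multiply the errors by $I-YB$ and $I-BY$, respectively, so the results are correct modulo $z^{2k}$. One step uses $O(k)$ concurrent Cauchy products and $O(s)$ products of truncated series. All steps together have size $O(s^2\log^2s)$ and depth $O(\log^3s)$.

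The polynomial $d(z)=\det B(z)/\det\Omega$ has degree at most $s$, satisfies $d(0)=1$, and obeys
$$\frac{d'}d=\operatorname{tr}\big(B^{-1}(A-\Omega)\big)=\sum_{j,k}\frac{(PQ^\top)_{jk}\big((GH^\top)_{kj}-1\big)}{(v_j-u_k)^2}.$$
The sum consists of $O(1)$ bilinear forms with the squared kernel of Lemma 2.2. We evaluate it, integrate and exponentiate modulo $z^{s+1}$, within the same bounds. This gives $d$. By Cramer's rule, $dP$ and $dQ$ are polynomials of degree at most $s$, so we know them exactly. Their values at $z=1$, divided by $d(1)\ne0$, contain $A^{-1}G$ and $A^{-\top}H$.

The orders $s$ of all these blocks sum to $w$, and the bounds follow. ∎

We also use the Woodbury formula. If $D$ and $\Gamma$ are nonsingular, then $D+U\Gamma^{-1}V$ is nonsingular exactly when $\Gamma+VD^{-1}U$ is, and then
$$(D+U\Gamma^{-1}V)^{-1}=D^{-1}-D^{-1}U(\Gamma+VD^{-1}U)^{-1}VD^{-1}. \tag{3}$$

## 3. A SHIFTED MATRIX AND ITS SPLITTING

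Let $T$ be given by a generator $(G,H)$ of length $l$, and assume that
$$n\ge2,\qquad \|T\|\le1,\qquad \|T^{-1}\|\le\kappa,\qquad 0<\varepsilon\le\tfrac12. \tag{4}$$
Put $p=\lceil\log(n\kappa/\varepsilon)\rceil$, $\mu=2^{-p}$, $\eta=\mu^6$ and $m=2n$. Then
$$4\le m\le1/\mu,\qquad \mu\le\varepsilon/(2\kappa). \tag{5}$$

Let $\zeta=e^{\pi\mathrm i/n}$, and define the unitary matrices
$$E_0=n^{-1/2}\big[\zeta^{2jk}\big],\qquad E_1=n^{-1/2}\big[\zeta^{(2j+1)k}\big].$$
We have $E_0Z_1=\operatorname{diag}(\zeta^{2j})E_0$ and $E_1Z_{-1}=\operatorname{diag}(\zeta^{2j+1})E_1$. Hence, as in [16], the matrix $\hat T=E_0TE_1^H$ is Cauchy-like:
$$\hat T_{jk}=\frac{(\hat G\hat H^\top)_{jk}}{\zeta^{2j}-\zeta^{2k+1}},\qquad \hat G=E_0G,\quad \hat H=\bar E_1H. \tag{6}$$

The denominators in (6) have moduli between $2/n$ and $2$. Therefore $\frac n2\|GH^\top\|_F$ lies between $\|T\|$ and $n^{3/2}\|T\|$. Dividing by this number brings any nonsingular $T$ to the form (4) with $\kappa=n^{3/2}\operatorname{cond}(T)$. This scaling costs size $O(n)$, depth $O(\log n)$ and one square root.

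Define the skew-Hermitian $m\times m$ matrix $S$ by
$$S_{2j,2k+1}=\hat T_{jk},\qquad S_{2k+1,2j}=-\overline{\hat T_{jk}},$$
with all other entries zero. Put $K_0=\mu I+S$. If the even indices are listed first, then
$$K_0=\begin{bmatrix}\mu I&\hat T\\-\hat T^H&\mu I\end{bmatrix},\qquad K_0^{-1}=\begin{bmatrix}*&-\hat T_\mu^H\\ \hat T_\mu&*\end{bmatrix},\qquad \hat T_\mu=(\hat T^H\hat T+\mu^2I)^{-1}\hat T^H. \tag{7}$$
So $K_0$ encodes the shifted normal equations of [1], with the shift $\mu^2$.

We next perturb $K_0$ into a Cauchy-like matrix with real nodes. For $0\le j<m$, let
$$\theta_j=\frac{\pi(2j+1)}{2m},\qquad t_j=-\cot\theta_j,\qquad u_j=t_j+\eta,$$
and define
$$K_{jk}=\frac{(t_j-t_k)S_{jk}+\mu\eta}{u_j-t_k}.$$
We have $t_{j+1}-t_j\ge\pi/m$ and $|t_j|\le2m/\pi$. In particular,
$$|t_j|,\ |u_j|\le m,\qquad |u_j-t_k|\ge\eta . \tag{8}$$
For an index set $\tau$, we write $K_\tau$ for the principal submatrix of $K$ on $\tau$.

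**LEMMA 3.1.** *(a) The matrix $K$ has nodes $(u,t)$ and a generator $(G_K,H_K)$ of length $\ell=2l+1$. This generator is computable by $O(l)$ Fourier transforms of length $n$ and $O(n)$ further operations of constant depth.*

*(b) We have $\|K-K_0\|\le\mu^4$, $\|K\|\le2$ and $\|K\|_F\le1/\mu$.*

*(c) If $\|B-K_\tau\|\le\mu/4$, then $B$ is nonsingular and $\|B^{-1}\|\le2/\mu$.*

**PROOF.** (a) Put $\rho_j=e^{\pi\mathrm ij/m}\sin\theta_j$. Then
$$t_j-t_k=\frac{\sin(\theta_j-\theta_k)}{\sin\theta_j\sin\theta_k},\qquad \zeta^j-\zeta^k=2\mathrm i\rho_j\rho_k(t_j-t_k). \tag{9}$$
By (6), the matrix $[(t_j-t_k)S_{jk}]$ equals $N+N^H$, where the only nonzero entries of $N$ are
$$N_{2j,2k+1}=\frac{(\hat G\hat H^\top)_{jk}}{2\mathrm i\rho_{2j}\rho_{2k+1}}.$$
This gives $2l$ generator columns. The term $\mu\eta$ gives one more.

(b) The diagonals of $K$ and $K_0$ agree. For $j\ne k$ we have $|u_j-t_k|\ge2/m$, and so
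$$|K_{jk}-S_{jk}|=\frac{\eta\,|\mu-S_{jk}|}{|u_j-t_k|}\le\eta m.$$
Thus $\|K-K_0\|\le\eta m^2\le\mu^4$. Since $\|S\|\le1$, we get $\|K\|\le2$ and $\|K\|_F\le2\sqrt m\le1/\mu$.

(c) The matrix $B$ is within $\mu/2$ of a principal submatrix of $K_0$, whose Hermitian part is $\mu I$. Hence $\operatorname{Re}y^HBy\ge\frac\mu2\|y\|^2$ for all $y$. ∎

**LEMMA 3.2.** *(Compare [14,17].) Let $c$ be real, $d>0$ and $\vartheta=\pm1$, and let $a,q$ be positive integers. There are explicit vectors $\alpha$ and $\beta$, each with $q(a+1)$ distinct entries, lying in the open upper and lower half-plane respectively, with the following property. For all real $y,z$ such that $\vartheta(c-y)$ and $\vartheta(z-c)$ belong to $[d,2^ad]$,*
$$\Big|\frac1{y-z}-C(y,\alpha)\,C(\beta,\alpha)^{-1}\,C(\beta,z)\Big|\le\frac{2^{-q}}{|y-z|}.$$

**PROOF.** Let $\lambda$ run over the distinct numbers $2^kd\,(1-\frac j{2q})$, where $0\le k\le a$ and $0\le j<q$. Put
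$$\alpha_\lambda=c+(\vartheta+\mathrm i)\lambda,\qquad \beta_\lambda=c-(\vartheta+\mathrm i)\lambda.$$
The difference to be estimated is the Schur complement of $C(\beta,\alpha)$ in $C((\beta,y),(\alpha,z))$. By Cauchy's determinant formula, it equals
$$\frac1{y-z}\prod_\lambda\frac{y-\beta_\lambda}{y-\alpha_\lambda}\ \prod_\lambda\frac{\alpha_\lambda-z}{\beta_\lambda-z}.$$
The squared modulus of each factor is
$$\frac{(\gamma-\lambda)^2+\lambda^2}{(\gamma+\lambda)^2+\lambda^2},$$
with $\gamma=|y-c|$ in the first product and $\gamma=|z-c|$ in the second. This ratio is at most $1$. It is at most $1/5$ when $(\gamma-\lambda)(\gamma-2\lambda)\le0$. For every $j$, some $k$ gives $\lambda\in[\gamma/2,\gamma]$. So each product has modulus at most $5^{-q/2}$. ∎

**LEMMA 3.3.** *Let an interval $\tau$ of $s$ indices be split into consecutive nonempty intervals $\sigma,\sigma'$, and let $q$ be a positive integer. There are matrices $U,\Gamma,V$, with $\Gamma$ nonsingular of order $w=O(q\log s)$, such that:*

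*(a) $U\Gamma^{-1}V$ vanishes on $\sigma\times\sigma$ and $\sigma'\times\sigma'$. At every other position $(j,k)\in\tau\times\tau$, it differs from $K_{jk}$ by at most $2^{-q}|K_{jk}|$.*

*(b) $U,\Gamma,V$ have explicit short generators and nodes $(u_\tau,\alpha)$, $(\beta,\alpha)$, $(\beta,t_\tau)$, respectively. The vectors $\alpha,\beta$ are independent of $T$, lie in the open upper and lower half-plane, and repeat each value $\ell$ times.*

*(c) On each of $\sigma,\sigma'$, every column of $U$ is zero or has the form $\big(g_j/(u_j-\alpha_k)\big)_j$ for a column $g$ of $G_K$. Likewise, every row of $V$ is zero or has the form $\big(h_j/(\beta_k-t_j)\big)_j$ for a column $h$ of $H_K$.*

**PROOF.** Let $j$ be the last index of $\sigma$. Put $\gamma=t_{j+1}-t_j$ and $c=(t_j+t_{j+1})/2$. For $k\in\tau$, we have $\sin\theta_k\ge1/m$ and $|\sin\theta_{j+1}-\sin\theta_k|\le\pi(s-1)/m$. Hence $\sin\theta_{j+1}\le\pi s\sin\theta_k$. Also $|\sin(\theta_k-\theta_j)|\le(s-1)\sin(\pi/m)$. By (9),
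$$|t_k-t_j|\le\pi s(s-1)\gamma .$$
Moreover $\eta\le\gamma/4$. So the nodes $t_k,u_k$ lie to the left of $c$ for $k\in\sigma$ and to its right for $k\in\sigma'$, at distances between $\gamma/4$ and $4s^2\gamma$. Lemma 3.2 therefore applies with $d=\gamma/4$ and $a=\lceil\log(16s^2)\rceil$, once for each of the two off-diagonal blocks.

The off-diagonal part of $K_\tau$ is a sum of $2\ell$ matrices $D_gC(u_\tau,t_\tau)D_h$. Here $g$ is a column of $G_K$, set to zero outside one of $\sigma,\sigma'$, and $h$ is the matching column of $H_K$, set to zero outside the other. Replace each term by
$$\big(D_gC(u_\tau,\alpha)\big)\ C(\beta,\alpha)^{-1}\ \big(C(\beta,t_\tau)D_h\big),$$
using the same poles for all $\ell$ terms of one block. Place the left factors side by side to form $U$, stack the right factors to form $V$, and let $\Gamma$ be block diagonal with the blocks $C(\beta,\alpha)$.

All terms contributing to one entry of $K$ are multiplied by the same number, which is within $2^{-q}$ of $1$. This proves (a). Each of the $2\ell$ terms contributes one column to each generator, which gives (b). Part (c) holds by construction. ∎

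## 4. A FAST PARALLEL TOEPLITZ-LIKE SOLVER

Bisect $\{0,\dots,m-1\}$ repeatedly, so that the intervals at level $k$ have $\lfloor m/2^k\rfloor$ or $\lceil m/2^k\rceil$ elements. Put $s_0=p\lceil\log p\rceil^2$. Let $k_1$ be the first level at which all intervals have at most $p^{16}$ elements. Let $k_2\ge k_1$ be the first level at which they have at most $s_0$ elements. Then
$$2^{k_1}<2m/p^{16}\ \text{ if }k_1>0,\qquad 2^{k_2}<2m/s_0\ \text{ if }k_2>0. \tag{10}$$
Every interval at a level $k<k_2$ has at least $s_0$ elements. We apply Lemma 3.3 to its bisection with
$$q=(16h+7)p,\qquad h=k_2-k_1=O(\log p).$$
By Lemma 3.1(b),
$$2^{-q}\|K\|_F\le\mu^{16h+6}. \tag{11}$$

**ALGORITHM 1.**

**Input:** *A generator of $T$, a vector $b$, numbers $\kappa,\varepsilon$ satisfying (4), and an integer $r$ with $1\le r\le p$.*

**Output:** *An approximation $x$ to $T^{-1}b$.*

**Stage 1:** *Compute the generator of $K$. Let $f\in\mathbb C^m$ have $E_0b$ in its even positions and zeros in its odd positions.*

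**Stage 2:** *For all intervals $\tau$ at level $k_2$, compute a generator of $Y_\tau=K_\tau^{-1}$ by Lemmas 2.1(c) and 2.3.*

**Stage 3:** *For $k=k_2-1,\dots,k_1$ and all intervals $\tau$ at level $k$, compute a generator of an approximation $Y_\tau$ to $K_\tau^{-1}$, as in Section 4.1.*

**Stage 4:** *Compute $y=\tilde K^{-1}f$, where $\tilde K$ is the approximation to $K$ defined in Section 4.2.*

**Stage 5:** *Return $x=E_1^H(y_1,y_3,\dots,y_{m-1})^\top$.*

Intervals at the same level are processed concurrently.

**THEOREM 4.1.** *Fix $l$. Let $n\ge2$, $\kappa\ge1$, $0<\varepsilon\le1/2$ and $p=\lceil\log(n\kappa/\varepsilon)\rceil$, and let $r$ be an integer with $1\le r\le p$. For these parameters, Algorithm 1 is an arithmetic circuit of*
$$\text{size }\ O(n\log n+nr\log^3p)\qquad\text{and depth }\ O\big(\log n\log p+(p/r)\log^6p\big).$$
*Given any $b$ and any generator of length $l$ of a matrix $T$ with $\|T\|\le1$ and $\|T^{-1}\|\le\kappa$, it returns $x$ with*
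$$\|x-T^{-1}b\|\le\varepsilon\|T^{-1}b\|.$$

The proof occupies the rest of this section.

### 4.1. Merging Two Small Blocks

Let $\tau$ be an interval at a level $k$ with $k_1\le k<k_2$. Let $\sigma,\sigma'$ be its halves, and let $U,\Gamma,V$ be given by Lemma 3.3. Suppose that $Y_\sigma,Y_{\sigma'}$ are given by generators of length $\ell$, with nodes $(t_\sigma,u_\sigma)$ and $(t_{\sigma'},u_{\sigma'})$. Put
$$Y=\operatorname{diag}(Y_\sigma,Y_{\sigma'}),\qquad M=\Gamma+VYU,\qquad W=Y-YUM^{-1}VY.$$
Let $G_\tau,H_\tau$ consist of the rows of $G_K,H_K$ indexed by $\tau$. We define $Y_\tau$ as the matrix with nodes $(t_\tau,u_\tau)$ and generator
$$(-WG_\tau,\ W^\top H_\tau). \tag{12}$$
Thus the generator length is again $\ell$.

**LEMMA 4.1.** *All matrices $M$ at Stage 3 are nonsingular. For an interval $\tau$ at level $k$, where $k_1\le k\le k_2$,*
$$\|Y_\tau-K_\tau^{-1}\|\le\mu^{16(k-k_1)+6}.$$

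**PROOF.** At level $k_2$ the error is zero. Suppose that both halves of $\tau$ satisfy the bound for their level, and denote that bound by $\delta$. Then $\mu^{16h+6}\le\delta\le\mu^6$.

Put $D=\operatorname{diag}(K_\sigma,K_{\sigma'})$. Since $\|D\|\le2$ and $\|Y-D^{-1}\|\le\delta\le1/4$, the matrix $Y$ is nonsingular and
$$\|Y^{-1}-D\|\le\frac{4\delta}{1-2\delta}\le8\delta. \tag{13}$$
By Lemma 3.3(a) and (11), the matrix $B=Y^{-1}+U\Gamma^{-1}V$ satisfies $\|B-K_\tau\|\le9\delta\le\mu/4$. Lemma 3.1(c) and (3) show that $M$ is nonsingular, that $W=B^{-1}$, and that
$$\|W\|,\ \|K_\tau^{-1}\|\le2/\mu,\qquad \|W-K_\tau^{-1}\|\le36\,\delta/\mu^2.$$
The matrix $\Delta=G_\tau H_\tau^\top=D_{u_\tau}K_\tau-K_\tau D_{t_\tau}$ has norm at most $4/\mu$, by (5) and (8). Hence
$$\|W\Delta W-K_\tau^{-1}\Delta K_\tau^{-1}\|\le576\,\delta/\mu^4.$$
By (12) and Lemma 2.1(c), the entries of $Y_\tau-K_\tau^{-1}$ are the entries of this difference divided by numbers of modulus at least $\eta=\mu^6$. Passing through the Frobenius norm, we obtain
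$$\|Y_\tau-K_\tau^{-1}\|\le576\sqrt m\,\delta/\mu^{10}\le\delta/\mu^{16},$$
because $\sqrt m\le1/\mu$ and $576\le\mu^{-5}$. ∎

**LEMMA 4.2.** *Stages 2 and 3 have size $O(nr\log^3p)$ and depth $O((p/r)\log^6p)$.*

**PROOF.** The blocks at Stage 2 have orders at most $s_0$, and these orders sum to $m$. Lemma 2.3 gives the bounds for that stage.

Consider a merge of size $s$, so that $s_0\le s\le p^{16}$. The order of $M$ is
$$w=O(q\log s)=O(p\log^2p)=O(s_0).$$
The matrices $V,Y,U$ have short generators and nodes $(\beta,t_\tau)$, $(t_\tau,u_\tau)$, $(u_\tau,\alpha)$. By Lemma 2.1(b), their product has nodes $(\beta,\alpha)$, which are also the nodes of $\Gamma$. So $M$ is Cauchy-like with a short generator, and Lemma 2.3 applies to it.

Computing this generator and then (12) takes $O(1)$ products from Lemma 2.2 and one use of Lemma 2.3. One merge therefore has size $O(s\log^2p+s_0r\log^3p)$ and depth $O((p/r)\log^5p)$.

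There are $h=O(\log p)$ levels, and the sizes $s$ on each level sum to $m$. By (10), there are fewer than $2m/s_0$ merges in all. Summation gives the claim. ∎

### 4.2. Merging Many Large Blocks

Call the intervals at level $k_1$ *leaves*. Define $\tilde K$ as the block diagonal matrix with the blocks $Y_\sigma^{-1}$ on the leaves $\sigma$, plus the matrices $U\Gamma^{-1}V$ of all bisections at levels $k<k_1$, each padded with zeros.

Every position outside the leaf blocks belongs to the off-diagonal part of exactly one bisection. So Lemmas 3.3(a) and 4.1, together with (11) and (13), give
$$\|\tilde K-K\|\le8\mu^6+2^{-q}\|K\|_F\le9\mu^6\le\mu^4. \tag{14}$$
By Lemma 3.1(c), all principal submatrices $\tilde K_\tau$ are nonsingular.

**LEMMA 4.3.** *Given the generators of the matrices $Y_\sigma$ on the leaves, and any vector $f$, we can compute $\tilde K^{-1}f$ exactly in size $O(n\log^2p)$ and depth $O(\log n\log p+\log^2p)$.*

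**PROOF.** If $k_1=0$, this is one product from Lemma 2.2. Let $k_1>0$.

*A wider tree.* Keep the level $k_1$ and those smaller levels that are divisible by $\lceil\log p\rceil$. Their intervals form a tree of height $O(1+\log n/\log p)$. The height is also at most $p$, and each vertex has at most $2p$ children.

For an internal vertex $\tau$, collect the factors of the fewer than $2p$ bisections between $\tau$ and its children. This gives
$$\tilde K_\tau=D_\tau+U_\tau\Gamma_\tau^{-1}V_\tau,$$
where $D_\tau$ is block diagonal with the blocks $\tilde K_\sigma$ of the children $\sigma$. Each bisection contributes order $O(q\log m)=O(p^3)$, so $\Gamma_\tau$ has order $O(p^4)$.

At the root, let $\mathcal U=f$ and let $\mathcal V$ have no rows. For a child $\sigma$ of $\tau$, put
$$\mathcal U_\sigma=\text{the rows in $\sigma$ of }\ [\,U_\tau,\ \mathcal U_\tau\,],\qquad \mathcal V_\sigma=\text{the columns in $\sigma$ of }\begin{bmatrix}V_\tau\\ \mathcal V_\tau\end{bmatrix}.$$
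These matrices are not formed explicitly. We compute the matrices
$$X_\tau=\mathcal V_\tau\tilde K_\tau^{-1}\mathcal U_\tau,$$
which have $O(p^5)$ rows and columns, from the leaves upwards.

*Leaves.* A leaf $\sigma$ lies either outside a bisected interval or inside one of its halves. By Lemma 3.3(c), the matrix $\mathcal U_\sigma$ without its last column $f_\sigma$ is Cauchy-like. Its generator consists of $G_\sigma$ and a fixed zero-one matrix with $\ell$ columns. The same holds for $\mathcal V_\sigma$, with $H_\sigma$.

Since $\tilde K_\sigma^{-1}=Y_\sigma$, Lemma 2.1(b) gives a short generator for $X_\sigma$ without its last column. The row and column nodes lie in opposite half-planes, so the generator determines all entries. The last column is $\mathcal V_\sigma Y_\sigma f_\sigma$. By Lemma 2.2, one leaf costs size $O(p^{16}\log^2p)$ and depth $O(\log^2p)$.

*Internal vertices.* Summing over the children of $\tau$ gives
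$$\sum_\sigma X_\sigma=\begin{bmatrix}V_\tau\\ \mathcal V_\tau\end{bmatrix}D_\tau^{-1}\,[\,U_\tau,\ \mathcal U_\tau\,]=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix}.$$
By (3), the matrix $\Gamma_\tau+X_{11}$ is nonsingular. With $R_\tau=(\Gamma_\tau+X_{11})^{-1}X_{12}$, the same formula yields
$$\tilde K_\tau^{-1}\mathcal U_\tau=D_\tau^{-1}(\mathcal U_\tau-U_\tau R_\tau),\qquad X_\tau=X_{22}-X_{21}R_\tau. \tag{15}$$
Csanky's algorithm [20] inverts a nonsingular complex matrix of order $N$ in size $O(N^4)$ and depth $O(\log^2N)$. It divides only by integers and by the determinant. So $R_\tau$ and $X_\tau$ cost size $O(p^{16})$ and depth $O(\log^2p)$.

*Back substitution.* Put $z=1$ at the root. For each child $\sigma$ of $\tau$, put
$$z_\sigma=\begin{bmatrix}-R_\tau z_\tau\\ z_\tau\end{bmatrix}.$$
By induction and the first identity in (15), the restriction of $\tilde K^{-1}f$ to any vertex $\tau$ is $\tilde K_\tau^{-1}\mathcal U_\tau z_\tau$. On a leaf this is $Y_\sigma\mathcal U_\sigma z_\sigma$, which we compute by Lemma 2.2.

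By (10), the tree has $O(m/p^{16})$ vertices, so the total size is $O(n\log^2p)$. Each of its levels costs depth $O(\log^2p)$, which gives the depth bound. ∎

### 4.3. The Error and the Total Cost

**PROOF OF THEOREM 4.1.** Stages 1 and 5 have size $O(n\log n)$ and depth $O(\log n)$. Lemmas 4.2 and 4.3 bound the other stages, and the cost estimates follow.

By Lemma 3.1 and (14), we have $\|\tilde K-K_0\|\le2\mu^4$ and $\|\tilde K^{-1}\|\le2/\mu$. Also $\|K_0^{-1}\|\le1/\mu$. With (5), this gives
$$\|\tilde K^{-1}-K_0^{-1}\|\le4\mu^2\le\varepsilon/2. \tag{16}$$
Next,
$$\hat T_\mu-\hat T^{-1}=-\mu^2(\hat T^H\hat T+\mu^2I)^{-1}\hat T^{-1},\qquad \big\|\mu^2(\hat T^H\hat T+\mu^2I)^{-1}\big\|\le\mu^2\kappa^2\le\varepsilon/2. \tag{17}$$
By (7), the odd positions of $K_0^{-1}f$ hold $\hat T_\mu E_0b$. Moreover, $T^{-1}b=E_1^H\hat T^{-1}E_0b$. Therefore
$$\|x-T^{-1}b\|\le\frac\varepsilon2\|b\|+\frac\varepsilon2\|T^{-1}b\|\le\varepsilon\|T^{-1}b\|,$$
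where the last step uses $\|T\|\le1$. ∎

## 5. THE CHOICE OF THE PARAMETERS

Throughout this section, $l$ is fixed and (4) holds. The case $l=2$ covers Toeplitz matrices.

### 5.1. Size versus Depth

**COROLLARY 5.1.** *Let $\delta>0$ be fixed. The system $Tx=b$ can be solved to relative error $\varepsilon$ within each of the following bounds.*

*(a) Size $O(n\log n)$ and depth $O(\log n\log\log n)$, provided that $p=O((\log n)^{2-\delta})$. This includes the case $\kappa/\varepsilon=n^{O(1)}$.*

*(b) Size $O(np\log^3p)$ and depth $O(\log n\log p+\log^6p)$. For $p\le n^{1-\delta}$, these are $O(n^{2-\delta}\log^3n)$ and $O(\log^6n)$.*

*(c) Size $O(n\log n+n\log^3p)$ and depth $O(p\log^6p)$.*

**PROOF.** Take $r=\lceil\sqrt p\,\rceil$, $r=p$ and $r=1$ in Theorem 4.1, and note that $\log n\le p$. ∎

No circuit for this problem has depth below $\log_2n$. Indeed, let $T$ be the cyclic shift with $Te_0=e_k$, and let $b=\pm e_k$. The sign of $\operatorname{Re}x_0$ must follow the sign of $b_k$. So this output depends on all $n$ entries of $b$. We leave open whether the factor $\log\log n$ in part (a) can be removed.

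The table lists pairs (size; depth) in two ranges. In the last column, powers of $\log n$ are omitted.

| Method | $\kappa=1/\varepsilon=n^{\Theta(1)}$ | $\kappa=1/\varepsilon=2^{\sqrt n}$ |
|---|---|---|
| Preconditioned CG [1] | $n^{1+\Theta(1)}$; $\ n^{\Theta(1)}$ | stated bounds are superpolynomial |
| Divide and conquer [4,5] | $n\log^2n$; $\ $ at least $n$ | $n$; $\ n$ |
| Newton, power series [7] | at least $n^2$; $\ \log^2n$ | $n^2$; $\ 1$ |
| Newton, continuation [8,9] | about $n\log^2n$; $\ $ about $\log^2n$ | $n^{3/2}$; $\ n^{1/2}$ |
| Algorithm 1 | $n\log n$; $\ \log n\log\log n$ | $n^{3/2}$; $\ 1$, or $\ n$; $\ n^{1/2}$ |

The term $n\log n$ in (1) comes only from the $O(l)$ Fourier transforms at Stages 1 and 5. A smaller Fourier circuit, such as that of [25], may be substituted there. Its size then replaces that term, and its depth is added.

### 5.2. Very Small Error Tolerances

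When $\log(1/\varepsilon)$ is much larger than $\log(n\kappa)$, we can run Algorithm 1 at a moderate accuracy and finish with the updates (2).

**COROLLARY 5.2.** *Put $p_0=\lceil\log(n\kappa)\rceil$ and $\nu=\log\big(2+\log(1/\varepsilon)/p_0\big)$. For every integer $1\le r\le p_0$, the system $Tx=b$ can be solved to relative error $\varepsilon$ in*
$$\text{size }\ O(\nu n\log n+nr\log^3p_0)\qquad\text{and depth }\ O\big((\nu+\log p_0)\log n+(p_0/r)\log^6p_0\big).$$

**PROOF.** Construct $\tilde K$ for the tolerance $\varepsilon_0=(n\kappa)^{-5}$, for which $p_0\le p\le6p_0$. Partition $\tilde K^{-1}$ as in (7). Denote its lower left block by $W$ and its upper right block by $-W'^H$. By (16) and (17), both $W$ and $W'$ are within $\varepsilon_0\kappa$ of $\hat T^{-1}$. Running Stage 4 on $2l$ vectors gives $W\hat G$ and $\hat H^\top W'$.

Suppose that $W$ and $W'$ are within $\delta\le\kappa$ of $\hat T^{-1}$. Let $Y$ have the nodes of $\hat T^{-1}$ and the generator $(-W\hat G,\,W'^\top\hat H)$. We have $\|\hat G\hat H^\top\|\le2$, and the node differences have moduli at least $2/n$. Hence
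$$\|Y-\hat T^{-1}\|\le\tfrac12n^{3/2}\,\big\|W\hat G\hat H^\top W'-\hat T^{-1}\hat G\hat H^\top\hat T^{-1}\big\|\le\Lambda\delta,\qquad \Lambda=3n^{3/2}\kappa.$$
The updates
$$W\leftarrow W+Y(I-\hat TW),\qquad W'\leftarrow W'+(I-W'\hat T)Y$$
multiply the two errors by $I-Y\hat T$ and $I-\hat TY$. So they replace $\Lambda\delta$ by $(\Lambda\delta)^2$.

We store only $W\hat G$ and $\hat H^\top W'$, and update them as in (2). For the nodes in (6), the Cauchy matrix is a diagonal matrix times a circulant. One update therefore has size $O(n\log n)$ and depth $O(\log n)$.

Initially $\Lambda\delta\le1/(n\kappa)$. After $O(\nu)$ updates we have $\|Y-\hat T^{-1}\|\le\varepsilon$. The vector $x=E_1^HYE_0b$ then has error at most $\varepsilon\|b\|\le\varepsilon\|T^{-1}b\|$. ∎
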